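# How Warm Must a Fisherman's Start Be? Spurious Local Minima under Self-Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the population negative log-likelihood (NLL) of linear regression under maximum self-selection, with $k$ regressors of norm at most one and separation $c$. Kalavasis, Mehrotra, and Zhou [KMZ26] proved that the NLL is convex within distance $k^{-O(c^{-18})}$ of the truth, and deduced local convergence of SGD. Zhou [Zho26] has since obtained local convergence from a constant distance by a different method.

We show that no such improvement is possible for the likelihood. For every small fixed $c$, we construct instances whose NLL has a spurious local minimum within distance $k^{-\widetilde\Omega(c^{-2/5})}$ of the truth. From a warm start this accurate, gradient descent, EM, and small-step SGD can fail to reduce the error by more than a constant factor, however long they run. We also prove that the NLL of every instance is strongly convex within distance $k^{-O(c^{-1/2})}$. The power of $1/c$ in the exponent of the optimal radius therefore lies between $2/5$ and $1/2$.

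The construction places two planar configurations with matching moments on a hyperbola, and uses cosets of a linear code to turn them into well-separated regressors.

## 1 Introduction

In many data sets, the recorded outcome is the best of several potential outcomes. A worker who can hunt or fish reports the income of the better-paying trade [Roy51]. A market out of equilibrium reveals only one of supply and demand [FJ72]. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis [CDIZ23] began the algorithmic study of regression from such data. We use their model in the formulation of [KMZ26].

**Definition 1 (Max Self-Selection).** An instance is a matrix $W^\star=[w_1^\star,\dots,w_k^\star]\in\mathbb R^{d\times k}$ such that, for parameters $0<c\le1\le C$,
$$\|w_i^\star\|^2\ge c+\max_{j\ne i}|\langle w_i^\star,w_j^\star\rangle|\qquad\text{and}\qquad\|w_i^\star\|\le C\qquad\text{for all }i.$$
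A sample is a pair $(x,y)$ with $y=\max_i\{\langle w_i^\star,x\rangle+\xi_i\}$, where $x\sim\mathcal N(0,I_d)$ and $\xi\sim\mathcal N(0,I_k)$ are independent.

Let $\mathcal L$ be the population NLL. A matrix $W$ is an *$R$-warm start* if $\|W-W^\star\|_F\le R$. The main structural result of [KMZ26] is that $\mathcal L$ is convex within radius $(c/ek)^{O((C/c)^{18})}$ of $W^\star$. From such a warm start, projected SGD recovers $W^\star$ in polynomial time.

There are two reasons to suspect that this radius is far too small. First, [KMZ26] prove that $\mathcal L$ grows quadratically on a much larger ball, of radius about $1/\sqrt{\log k}$. Second, a restricted least-squares procedure converges from a constant distance [Zho26]. We ask whether the basin of the likelihood is really polynomially small.

### 1.1 Our Contributions

We show that it is, and that the degree of the polynomial must grow as a power of $1/c$. A local minimum is *spurious* if it is not a global minimum. We write $\operatorname{dist}$ for Frobenius distance minimized over column permutations.

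**Theorem 1.1 (Spurious Minima at Every Scale).** There are absolute constants $a,c_0>0$ such that the following holds. Let $C=1$ and $c\le c_0$, and set
$$A(c)=\frac{a}{c^{2/5}\log^{4/5}(1/c)}.$$
For infinitely many $k$ and every $R\in[k^{-A(c)},1]$, there is an instance with $d\le\log k$ whose NLL has a spurious local minimum $\widetilde W$ with
$$aR\le\operatorname{dist}(\widetilde W,W^\star)\le\|\widetilde W-W^\star\|_F\le R.$$

The minimum is surrounded by a barrier, which stops local search.

**Theorem 1.2 (Failure of Local Search).** Each instance in Theorem 1.1 has an $R$-warm start $W^0$ with the following properties. Let $\mathcal K$ be any closed convex set containing $W^0$, possibly the whole space, and start each method at $W^0$.

1. Gradient flow, population EM, and gradient descent projected onto $\mathcal K$ with step sizes in $(0,2]$ satisfy $\operatorname{dist}(W_t,W^\star)\ge aR$ for all $t$.
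2. Consider SGD projected onto $\mathcal K$, with the exact stochastic gradient of [KMZ26] and deterministic step sizes satisfying $\sum_t\gamma_t^2\le(R/k)^{1/a}$. With probability at least $1-1/k$, it satisfies $\operatorname{dist}(W_t,W^\star)\ge aR$ for all $t$.

The same bounds hold for all weighted averages of the iterates.

Our last result shows that the construction is not far from optimal.

**Theorem 1.3 (A Larger Radius of Convexity).** There is a radius $r=(c/Ck)^{O(C^4/\sqrt c)}$ such that, for every instance with $k\ge2$,
$$\|W-W^\star\|_F\le r\quad\Longrightarrow\quad\nabla^2\mathcal L(W)\succeq rI.$$

The SGD analysis of [KMZ26] uses the landscape only through convexity and quadratic growth on its projection set. It therefore applies from an $r/2$-warm start.

To compare the bounds, let $r^\star(k,c)$ be the largest radius within which no instance with $C=1$ has a spurious local minimum. Theorems 1.1 and 1.3 give
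$$\widetilde\Omega(c^{-2/5})\ \le\ \limsup_{k\to\infty}\frac{\log(1/r^\star(k,c))}{\log k}\ \le\ O(c^{-1/2}).$$
The previous upper bound was $O(c^{-18})$. To our knowledge, no spurious local minimum of this likelihood had been exhibited at any distance.

**Remark 1.4 (Scope).** Theorem 1.2 concerns a worst-case warm start. Its second part allows an infinite horizon with $\sum_t\gamma_t=\infty$. It does not cover schedules with larger steps, such as the early stages of the restart schedule in [KMZ26]. For that schedule, Theorem 1.1 shows that the convexity underlying the analysis fails beyond radius $k^{-A(c)}$.

**Organization of the rest of the paper.** Section 2 explains the ideas, Section 3 discusses earlier work, and Section 4 states open problems. The appendix contains complete proofs.

## 2 Technical Overview

### 2.1 Trapping a Likelihood

We look for a point $W^0$ of very small excess loss, enclosed by a surface on which the excess loss is much larger.

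#### 2.1.1 Ingredient I: The Likelihood Controls Moments

Small excess loss forces $\sum_iP(w_i)\approx\sum_iP(w_i^\star)$ for every low-degree polynomial $P$ (Theorem C.1). The reason is that, for large $t$, the expectation of $e^{ty}$ is nearly a sum of $k$ separate contributions. Analytic continuation from large $t$ to $t=0$ then recovers the moments.

The useful feature is that moment accuracy $\epsilon^7$ follows from excess loss $\epsilon^b$, where $b$ does not depend on $c$. If $P\ge0$ vanishes at all the true regressors, then every column of a low-loss matrix must lie near the zero set of $P$.

#### 2.1.2 Ingredient II: A Curve with Two Branches

The hyperbola $\alpha_1\alpha_2=\epsilon^2$ is the zero set of a nonnegative quartic. For every $D$, there are two configurations of $2D$ points on it whose moments agree below degree $D$ (Lemma E.1). One lies entirely on the positive branch, while the other has two points on the negative branch.

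#### 2.1.3 A Recipe for a Trap

Take the first configuration as the truth and the second as the warm start. Moving a point between branches violates a quartic moment, which costs at least $\epsilon^b$. The warm start itself should cost only $\epsilon^{\Omega(D)}$. Choosing $D$ much larger than $b$ then produces a trap.

### 2.2 From the Recipe to Self-Selection

**Challenge I: Separation.** The points on the hyperbola are within $O(\epsilon)$ of each other, so they violate Definition 1. Extra coordinates can separate them. However, those coordinates also let the data tell the points apart, which destroys the cancellation.

**Challenge II: Drift.** The extra coordinates are free parameters too. If they can drift at small cost, then the local minimum may lie far from the truth.

**Our Approach.** We replace each planar point by a *crowd* of regressors. All members of a crowd share that point as a two-dimensional *tag*. Each member also has its own *address* in a product of $n$ regular $q$-gons, where $q\approx1/\sqrt c$.

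The addresses in a crowd form a coset of a linear code. Large minimum distance makes all the regressors separated. Large dual distance gives all crowds the same address moments up to degree $m\approx nq$, so the data barely distinguish the crowds. Finally, the possible addresses are isolated zeros of a polynomial of degree $2q$. Ingredient I therefore prevents drift.

**The Exponent $2/5$.** For the crowds to be indistinguishable to accuracy $k^{-\Gamma}$, we must handle covariates of length $\sqrt{\Gamma\log k}$. For these covariates, the response exceeds the largest mean by order $\sqrt{\log k}$. With that margin, polynomials of degree $m$ approximate the conditional log-CDF to accuracy about $\exp(-m\Gamma^{-1/4})$. Since $m\approx q\log k/\log q$, we can take $\Gamma^{5/4}\approx q/\log q$.

### 2.3 Establishing Local Convexity

For Theorem 1.3, we apply Ingredient I to a Chebyshev polynomial that isolates one regressor. Degree $O(\log k/\sqrt c)$ suffices when $C=1$ and $k$ is large. This bounds the Hessian at $W^\star$ from below. The Hessian stability theorem of [KMZ26] extends the bound to a ball.

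## 3 Related Works

**Learning with Self-Selection Biases.** After [CDIZ23], Gaitonde and Mossel [GM24] obtained polynomial sample complexity, and [KMZ26] removed the factor $\varepsilon^{-k}$ from the running time. Zhou [Zho26] gave a polynomial-time algorithm based on implicit tensor decomposition. His observation that large responses expose tensor powers of the regressors is the closest precursor of Theorem C.1. His tensors carry norm-dependent weights, whereas our continuation argument yields unweighted moments.

The lower bound in [GM24, Remark 6.1] concerns sample complexity in a model that allows general sub-Gaussian noise. Our obstruction concerns optimization and persists with infinitely many samples. Theorem 1.3 relies on the noise being independent and Gaussian.

**Spurious Local Minima.** Bad local optima are known for Gaussian mixtures [JZBWJ16] and two-layer ReLU networks [SS18]. For well-separated mixtures, they arise from assigning the wrong number of components to clusters [CSXZ20]. In our examples, every estimated regressor is already close to its own true regressor. Katsevich and Bandeira [KB20] related low-signal mixture likelihoods to moment matching, which is the viewpoint behind Section 2.1.3.

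**Moment Matching and Other Tools.** Regev and Vijayaraghavan [RV17] used separated configurations with nearly equal moments to prove sample lower bounds. The connection between dual distance and moment matching is classical [Del73], and our code comes from a Gilbert–Varshamov argument. Lemma E.1 uses the classical fact that rapidly decaying coefficients force real roots [Hut23]. Our SGD argument uses the Moreau-envelope potential of Davis and Drusvyatskiy [DD19].

## 4 Conclusion and Discussion

The inverse-polynomial radius in [KMZ26] is a property of the self-selection likelihood itself. That paper asks whether an SGD-based method can solve the whole problem in polynomial time. Our results exclude small-step SGD on the NLL from arbitrary starts, even very accurate ones. They do not exclude random initialization, larger noise, or other objectives.

**Open Problem.** Is the optimal power of $1/c$ equal to $2/5$? Are there instances on which likelihood descent also fails from a random start?

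## A Organization of the Appendix

Appendix B collects notation and cited facts. Appendix C states two structural theorems, which are proved in Appendices D and E. Appendix F deduces Theorems 1.1–1.3.

## B Preliminaries and Notation

**Likelihood.** Let $\phi$ and $\Phi$ be the standard Gaussian density and CDF. For $\mu\in\mathbb R^k$, the density of $\max_i(\mu_i+\xi_i)$ is
$$f_\mu(y)=\sum_i\phi(y-\mu_i)\prod_{l\ne i}\Phi(y-\mu_l).$$
Let $\mathcal M(W)$ be the law of a sample when the regressors are the columns of $W$. The NLL and the excess loss are
$$\mathcal L(W)=-\mathbb E_{\mathcal M(W^\star)}\log f_{W^\top x}(y),\qquad \mathcal E(W)=\mathcal L(W)-\mathcal L(W^\star)=\mathrm{KL}(\mathcal M(W^\star)\,\|\,\mathcal M(W)).$$

**Polynomials.** Write a real polynomial as $P(w)=\sum_j\langle P_j,w^{\otimes j}\rangle$ with symmetric tensors $P_j$, and set $\|P\|=\sum_j\|P_j\|_F$. This norm is submultiplicative, because symmetrization is an orthogonal projection.

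**Fact B.1 ([KMZ26, Appendices D.2 and E]).** Given $W$ and a sample $(x,y)$, draw $z\sim\mathcal N(W^\top x,I_k)$ conditioned on $\max_iz_i=y$.

1. The stochastic gradient $g(W)=x(W^\top x-z)^\top$ has mean $\nabla\mathcal L(W)$. Moreover, $\nabla^2\mathcal L(W)=I-\mathbb E[\operatorname{Cov}(z\mid x,y)\otimes xx^\top]\preceq I$.
2. $\mathbb E[\|z\|^2\mid x,y]\le2k(1+|y|+\|W^\top x\|_\infty)^2$.
3. If $\|W-W^\star\|_F\le1$, then $\|\nabla^2\mathcal L(W)-\nabla^2\mathcal L(W^\star)\|_{\rm op}\le K_{\rm LC}C^3k^{9/2}\|W-W^\star\|_F$, where $K_{\rm LC}\ge1$ is an absolute constant.

**Fact B.2 (Two Constants).** There is an absolute constant $K_0\ge1$ such that every entire function $F$ and every $\lambda\in(0,1]$ satisfy
$$\max_{|t|\le1/2}|F(t)|\le\lambda^{-K_0}\max_{t\in[1,2]}|F(t)|+\lambda\max_{|t|\le3}|F(t)|.$$

*Proof.* Call the maxima on the right $F_1$ and $F_2$. Apply the two-constant theorem [Ran95, §4.3] to the disc $|t|<3$ slit along $[1,2]$. It bounds the left side by $F_1^{1/K_0}F_2^{1-1/K_0}$ for an absolute $K_0$. This is at most $\lambda F_2$ if $F_1\le\lambda^{K_0}F_2$, and at most $\lambda^{-K_0}F_1$ otherwise. ∎

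**Fact B.3 (Bernstein; [Tre13, Theorem 8.2]).** Suppose $F$ is holomorphic with $|F|\le1$ inside the ellipse with foci $\pm\rho$ and semi-axes $\rho\cosh\sigma$ and $\rho\sinh\sigma$. Then some polynomial of degree at most $m$ approximates $F$ on $[-\rho,\rho]$ to within $2e^{-m\sigma}/\sigma$.

## C Main Structural Results

The first result does not require separation.

**Theorem C.1 (The Likelihood Controls Moments).** There is an absolute integer $B\ge1$ such that the following holds. Let $k\ge2$, and let all columns of $W$ and $W^\star$ have norm at most $C$, where $C\ge1$. For every real polynomial $P$ and every real $m\ge\max\{1,\deg P,\log k\}$,
$$\Big|\sum_iP(w_i)-\sum_iP(w_i^\star)\Big|\le\|P\|\Big(e^{BC^3m}\sqrt{\mathcal E(W)}+e^{-m}\|W-W^\star\|_F\Big).$$

Letting $m\to\infty$ shows that $\mathcal E(W)=0$ only if $W$ is a column permutation of $W^\star$.

**Theorem C.2 (Existence of a Trap).** There are absolute constants $a,b,c_0>0$ such that the following holds for $C=1$ and each $c\le c_0$. For infinitely many $k$ and every $R\in[k^{-A(c)},1]$, there are an instance $W^\star$ with $d\le\log k$, a compact convex set $\mathcal U$, an interior point $W^0$ of $\mathcal U$, and a number $\beta\in[(R/k)^b,k^{-10}]$ with these properties.

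1. *(Location)* Every $W\in\mathcal U$ has columns of norm at most one and satisfies $aR\le\operatorname{dist}(W,W^\star)\le\|W-W^\star\|_F\le R$.
2. *(Barrier)* $\mathcal E(W)>\beta$ for every $W\in\partial\mathcal U$.
3. *(Depth)* $\mathcal E(W^0)\le\beta^2$.

## D Proof of Theorem C.1

### D.1 A Fixed Covariate

**Lemma D.1.** There is an absolute constant $B_0$ such that the following holds. Let $S\ge\max\{1,\sqrt{\log k}\}$ and $\mu,\mu'\in[-S,S]^k$. Put $\delta=\sqrt{\mathrm{KL}(f_\mu\|f_{\mu'})}$ and $\Delta=\|\mu-\mu'\|_1$. For every integer $1\le j\le S^2$,
$$\Big|\sum_i\big(\mu_i^j-\mu_i'^{\,j}\big)\Big|\le\sqrt{j!}\,\big(e^{B_0S^2}\delta+e^{-S^2}\Delta\big).$$

*Proof.* Define the entire function $\Lambda(t)=\sum_i(e^{t\mu_i}-e^{t\mu_i'})$.

**Step 1 (Large real $t$).** Fix $t>0$. Put $y_i=\mu_i+\xi_i$ and $y=\max_iy_i$, and let $J(\mu)=\mathbb E[\sum_ie^{ty_i}-e^{ty}]$. On $[-S,S]^k$,
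$$0\le\partial_iJ=t\,\mathbb E\big[e^{ty_i}\mathbf 1\{y_i<y\}\big]\le t\sum_{l\ne i}\mathbb E\,e^{t(y_i+y_l)/2}\le tk\,e^{tS+t^2/4}.$$
Next, $\int(\sqrt{f_\mu}-\sqrt{f_{\mu'}})^2\le\delta^2$, and $\mathbb E\,e^{2ty}\le ke^{2tS+2t^2}$ under both densities. Cauchy–Schwarz gives
$$\Big|\int e^{ty}(f_\mu-f_{\mu'})\,dy\Big|\le2\sqrt k\,e^{tS+t^2}\delta.$$
Since $e^{t^2/2}\Lambda(t)=\int e^{ty}(f_\mu-f_{\mu'})\,dy+J(\mu)-J(\mu')$, we obtain
$$|\Lambda(t)|\le2\sqrt k\,e^{tS+t^2/2}\delta+tk\,e^{tS-t^2/4}\Delta.$$

**Step 2 (Continuation).** Let $K=32K_0+28$. For $t\in[KS,2KS]$, Step 1 implies
$$|\Lambda(t)|\le e^{4K^2S^2}\delta+e^{(5K-K^2/4)S^2}\Delta.$$
For complex $|t|\le3KS$, we have $|\Lambda(t)|\le|t|e^{|t|S}\Delta\le e^{6KS^2}\Delta$.

Apply Fact B.2 to $t\mapsto\Lambda(KSt)$ with $\lambda=e^{-8KS^2}$. Because $8KK_0+5K-K^2/4=-2K$, this gives
$$\max_{|t|\le S}|\Lambda(t)|\le e^{B_0S^2}\delta+2e^{-2KS^2}\Delta,\qquad B_0=8KK_0+4K^2.$$
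Cauchy's estimate bounds $|\Lambda^{(j)}(0)|$ by $j!S^{-j}$ times this maximum. Finally, $j!S^{-j}\le\sqrt{j!}$ because $j\le S^2$. ∎

### D.2 Averaging over the Covariate

Fix $1\le j\le m$. Let $X_j=\sum_i(w_i^{\otimes j}-w_i^{\star\otimes j})$ and $p(x)=\langle X_j,x^{\otimes j}\rangle$, and write $\eta=\|W-W^\star\|_F$. The degree-$j$ Hermite component of $p$ has Gaussian $L^2$ norm $\sqrt{j!}\,\|X_j\|_F$. Hence
$$\sqrt{j!}\,\|X_j\|_F\le\|p\|_{L^2}.$$

Set $S^2=48C^3m$, and let $\mathcal G$ be the event that $W^\top x$ and $W^{\star\top}x$ both lie in $[-S,S]^k$. On $\mathcal G$, apply Lemma D.1 with $\mu=W^{\star\top}x$ and $\mu'=W^\top x$. Since $\mathbb E\,\delta^2=\mathcal E(W)$ and $\mathbb E\,\Delta^2\le k\eta^2$,
$$\|p\mathbf 1_{\mathcal G}\|_{L^2}\le\sqrt{j!}\,\Big(e^{B_0S^2}\sqrt{\mathcal E(W)}+e^{-S^2}\sqrt k\,\eta\Big).$$

The complement has probability at most $4ke^{-24Cm}$. To bound $p$ there, differentiate $\langle w,x\rangle^j$ along the segment from $w_i^\star$ to $w_i$. Hölder's inequality and the bound $\|\langle v,x\rangle\|_{L^{4j}}\le\sqrt{4j}\,\|v\|$ give
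$$\|p\|_{L^4}\le j(4j)^{j/2}C^{j-1}\sqrt k\,\eta\le(7C)^j\sqrt{j!}\,\sqrt k\,\eta,$$
where we used $j\le2^j$ and $j^j\le e^jj!$. Since $7C\le e^{2C}$ and $k\le e^m$, it follows that
$$\|p\mathbf 1_{\mathcal G^c}\|_{L^2}\le\|p\|_{L^4}\Pr[\mathcal G^c]^{1/4}\le\sqrt2\,e^{-3m}\sqrt{j!}\,\eta.$$

Adding the two bounds and taking $B=\lceil48B_0\rceil$ yields
$$\|X_j\|_F\le e^{BC^3m}\sqrt{\mathcal E(W)}+e^{-m}\eta.$$
Theorem C.1 follows by pairing each $X_j$ with $P_j$. ∎

## E Proof of Theorem C.2

### E.1 The Construction

#### E.1.1 Tags

**Lemma E.1 (Matching Moments on a Hyperbola).** For every integer $D\ge1$, there are real numbers $t_1^\star,\dots,t_{2D}^\star$ and $t_1^0,\dots,t_{2D}^0$ with absolute values in $[16^{-D},16^D]$ such that:

1. all the $t_j^\star$ are positive, and exactly two of the $t_j^0$ are negative;
2. $\sum_j(t_j^\star)^p=\sum_j(t_j^0)^p$ for every integer $p$ with $|p|<D$.

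*Proof.* For signs $e_0,\dots,e_{2D}$, consider the polynomial
$$\sum_{j=0}^{2D}e_j\,4^{-(j-D)^2}t^j.$$
At $t=\pm16^{l-D}$, where $0\le l\le2D$, its $j$th term has absolute value $4^{l^2-D^2-(j-l)^2}$. Since $2\sum_{s\ge1}4^{-s^2}<1$, the $l$th term determines the sign.

For each $l<2D$, there is therefore a real root with absolute value strictly between $16^{l-D}$ and $16^{l+1-D}$. It is positive if $e_l\ne e_{l+1}$ and negative otherwise. This accounts for all $2D$ roots.

Let the $t_j^\star$ be the roots for $e_j=(-1)^j$. Let the $t_j^0$ be the roots after flipping $e_D$. The first claim follows. The two polynomials differ only in the middle coefficient, so Newton's identities for the roots and for their reciprocals give the second claim. ∎

#### E.1.2 Addresses

The *Lee weight* of a vector in $\mathbb F_q^n$ is the least $\ell_1$ norm of an integer representative.

**Lemma E.2 (A Code with Large Distance and Dual Distance).** Let $q\ge500$ be prime, let $n$ be sufficiently large, and put $h=\lceil3n/\log q\rceil$. There is a matrix $G\in\mathbb F_q^{(h+1)\times n}$ such that:

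1. every nonzero vector annihilated by the first $h$ rows has Lee weight greater than $n$;
2. every nontrivial linear combination of the rows has Lee weight greater than $nq/500$.

In particular, $G$ has full row rank.

*Proof.* For $s\ge1$, the number of integer vectors of $\ell_1$ norm at most $sn$ is at most
$$e^n\Big(\sum_{v\in\mathbb Z}e^{-|v|/s}\Big)^n\le e^n(1+2s)^n\le(3es)^n.$$
Choose $G$ uniformly at random. The first property fails with probability at most $(3e)^nq^{-h}\le(3/e^2)^n$. The second fails with probability at most $q^{h+1}(3e/500)^n\le q^2(3e^4/500)^n$. Both bounds tend to zero. ∎

Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $\omega=e^{2\pi\mathrm i/q}$. Define addresses and crowds by
$$u(\theta)=\frac{1}{2\sqrt n}\big(\omega^{\theta_1},\dots,\omega^{\theta_n}\big),\qquad\mathcal C_j=\{\theta\in\mathbb F_q^n:G\theta=(0,\dots,0,j)^\top\}.$$
Every address has norm $1/2$, and every crowd has $q^{n-h-1}$ members.

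**Lemma E.3 (Crowds Are Separated and Have Equal Moments).**

1. Distinct $\theta,\theta'\in\bigcup_j\mathcal C_j$ satisfy $|\langle u(\theta),u(\theta')\rangle|\le\frac14-\frac1{2q^2}$.
2. If $P$ is a polynomial on $\mathbb R^{2n}$ of degree at most $nq/500$, then $P(u(\theta))$ has the same average over each $\mathcal C_j$ as over $\mathbb F_q^n$.

*Proof.* Let $v$ be the representative of $2(\theta-\theta')$ with entries in $(-q/2,q/2)$. By Lemma E.2, $\|v\|_1>n$. For $\varphi_s=2\pi(\theta_s-\theta_s')/q$,
$$1-|\cos\varphi_s|\ge\tfrac12\sin^2\varphi_s=\tfrac12\sin^2(\pi v_s/q)\ge2v_s^2/q^2\ge2|v_s|/q^2.$$
Since $\langle u(\theta),u(\theta')\rangle=\frac1{4n}\sum_s\cos\varphi_s$, the first claim follows.

For the second, $P(u(\theta))$ is a linear combination of characters $\omega^{\langle v,\theta\rangle}$ with $v$ of Lee weight at most $nq/500$. If such a $v$ is nonzero in $\mathbb F_q^n$, then it lies outside the row space of $G$. Its character therefore averages to zero on every coset of $\ker G$, and also on $\mathbb F_q^n$. ∎

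#### E.1.3 The Instance and the Warm Start

With $B$ from Theorem C.1, fix the absolute constants
$$b=14(B+1),\qquad D=8b+24.$$
By Bertrand's postulate, choose a prime $q\in[\frac1{4\sqrt c},\frac1{2\sqrt c}]$. Set
$$\Gamma=\Big(\frac{q}{2400\log q}\Big)^{4/5},\qquad\sigma=\tfrac14\Gamma^{-1/4}.$$
Take $c_0$ small enough that $q\ge\max\{e^8,2D\}$, $\Gamma\ge D$, and $\sigma/(2\pi)\ge q^{-1/4}$. Take $a$ small enough that $A(c)\le\Gamma/D$.

From now on, $n$ is sufficiently large in terms of $q$, and all estimates are uniform in $R$. Define
$$k=2D\,q^{n-h-1},\qquad d=2n+2,\qquad\epsilon=\frac{R}{16^{D+1}\sqrt k},\qquad\beta=\epsilon^b.$$
Then $q^{n/2}\le k\le q^n$, so $d\le\log k$. Also,
$$k^{-2\Gamma/D}\le R/k\le\epsilon\le k^{-1/2}.\tag{1}$$
In particular, $\beta$ lies in the required range.

Index the regressors by pairs $i=(j,\theta)$ with $1\le j\le2D$ and $\theta\in\mathcal C_j$. Set
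$$w_i^\star=(\alpha_i^\star,u(\theta)),\qquad\alpha_i^\star=\epsilon\,(t_j^\star,1/t_j^\star),$$
$$w_i^0=(\alpha_i^0,u(\theta)),\qquad\alpha_i^0=\epsilon\,(t_j^0,1/t_j^0).$$
Each of these tags $\alpha$ satisfies
$$2\epsilon^2\le\|\alpha\|^2\le2\cdot16^{2D}\epsilon^2=\frac{R^2}{128k}.\tag{2}$$
Thus $\|w_i^\star\|\le1$. For $l\ne i$, Lemma E.3 gives
$$\|w_i^\star\|^2-|\langle w_i^\star,w_l^\star\rangle|\ge\frac1{2q^2}-\frac1{128k}\ge\frac1{4q^2}\ge c.$$
So $W^\star$ is a valid instance.

### E.2 Location

Write the columns of a matrix $W$ as $w_i=(\alpha_i,u_i)\in\mathbb R^2\times\mathbb C^n$. Let $\mathcal U$ consist of the matrices satisfying:

- **(U1)** for every $i$, the tag $\alpha_i$ lies in the same quadrant as $\alpha_i^0$, and $\alpha_{i,1}\alpha_{i,2}\ge\epsilon^2/2$;
- **(U2)** for every $i=(j,\theta)$, we have $\|u_i-u(\theta)\|\le\epsilon$;
- **(U3)** $\sum_i\|\alpha_i\|^2\le2\sum_i\|\alpha_i^\star\|^2$.

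This set is compact and convex. Lemma E.1 gives $\sum_i\|\alpha_i^0\|^2=\sum_i\|\alpha_i^\star\|^2$. Hence $W^0$ satisfies all the inequalities strictly and is an interior point.

By (2), every $W\in\mathcal U$ satisfies
$$\|W-W^\star\|_F\le\frac{(1+\sqrt2)R}{\sqrt{128}}+\epsilon\sqrt k\le\frac R4.$$
Its columns therefore have norm at most $\frac12+\frac1{\sqrt{128}}+\frac14<1$.

Exactly $k/D$ columns of $W$ have tags in the negative quadrant. All true tags lie in the positive quadrant. By (2), each of these $k/D$ columns has squared distance at least $2\epsilon^2$ from every true column. Hence
$$\operatorname{dist}(W,W^\star)\ge\epsilon\sqrt{2k/D}\ge aR$$
for a small enough absolute constant $a$. This proves Property 1.

### E.3 Barrier

Suppose that $W\in\mathcal U$ and $\mathcal E(W)\le\beta$. We show that all the inequalities in (U1)–(U3) are strict, so that $W\notin\partial\mathcal U$.

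Apply Theorem C.1 with $C=1$ and $m=7\log(1/\epsilon)$. By (1), $m\ge\max\{2q,\log k\}$. Since $e^{Bm}\sqrt\beta=e^{-m}=\epsilon^7$, every polynomial of degree at most $2q$ satisfies
$$\Big|\sum_iP(w_i)-\sum_iP(w_i^\star)\Big|\le2\epsilon^7\|P\|.\tag{3}$$

Consider the real polynomial
$$Q(\alpha,u)=(\alpha_1\alpha_2-\epsilon^2)^2+\sum_{s=1}^n\big|(2\sqrt n\,u_s)^q-1\big|^2.$$
It is nonnegative, has degree $2q$, and vanishes at every $w_i^\star$. Its norm is $O_q(n^{q+1})$, which is at most $k\le\epsilon^{-2}$. By (3),
$$Q(w_i)\le2\epsilon^5<\epsilon^4/4\qquad\text{for every }i.\tag{4}$$

Equality in (U1) would give $Q(w_i)\ge\epsilon^4/4$, contradicting (4).

Suppose equality holds in (U2). Write $2\sqrt n\,u_{i,s}=\omega^{\theta_s}(1+\delta_s)$, so that $\sum_s|\delta_s|^2=4n\epsilon^2$. In particular $q|\delta_s|\le1/2$, and the binomial expansion gives
$$|(1+\delta_s)^q-1|\ge q|\delta_s|-(q|\delta_s|)^2\ge|\delta_s|.$$
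Thus $Q(w_i)\ge4n\epsilon^2$, again contradicting (4).

Finally, equality in (U3) would make the left side of (3) at least $2k\epsilon^2$ for $P=\|\alpha\|^2$. This is impossible because $\|P\|=\sqrt2$. Property 2 follows.

### E.4 Depth

Set
$$\ell=\log k,\qquad N=\Gamma\ell,\qquad\tau=\epsilon^{D/2},\qquad m_0=\lfloor nq/500\rfloor.$$
By (1), $e^{-N}\le\tau$. Since $\ell\le n\log q$, the definition of $\Gamma$ gives
$$m_0\sigma\ge\frac{q\,\ell}{2400\log q}\,\Gamma^{-1/4}=N.\tag{5}$$

Call $x$ *typical* if $\|x\|^2\le16N$. Since $\mathbb E\,e^{\|x\|^2/4}=2^{d/2}$ and $d\le N$, this fails with probability at most $e^{-N}$.

Fix a typical $x=(x_0,x_1,\dots,x_n)\in\mathbb R^2\times\mathbb C^n$, and put
$$\mu(\theta)=\langle u(\theta),(x_1,\dots,x_n)\rangle,\qquad\rho=\frac1{2\sqrt n}\sum_{s=1}^n|x_s|.$$
We may assume $\rho>0$. We have
$$|\mu(\theta)|\le\rho\le2\sqrt N,\qquad\sigma^2\rho\le\sqrt\ell/8.\tag{6}$$

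For $\bullet\in\{\star,0\}$, let $\nu_j^\bullet=\epsilon\langle(t_j^\bullet,1/t_j^\bullet),x_0\rangle$ be the contribution of the $j$th tag. By (1) and (2), $|\nu_j^\bullet|\le6\cdot16^D\epsilon\sqrt N\le\sqrt\epsilon$. Lemma E.1 and the binomial theorem give
$$\sum_j(\nu_j^\star)^p=\sum_j(\nu_j^0)^p\qquad\text{for }0\le p<D.\tag{7}$$

Let $\psi=-\log\Phi$. Under $W^\bullet$, the conditional CDF of the response is $e^{-H^\bullet(y)}$, where
$$H^\bullet(y)=\sum_{j=1}^{2D}\sum_{\theta\in\mathcal C_j}\psi\big(y-\nu_j^\bullet-\mu(\theta)\big).$$

**Step 1 (Analytic extension).** Let $\Omega_s=\{y\in\mathbb C:\operatorname{Re}y-|\operatorname{Im}y|>s\}$. For real $v\ge|t|$, integrating $\phi$ along a horizontal ray gives
$$|1-\Phi(v+\mathrm it)|\le e^{t^2/2}(1-\Phi(v))\le\tfrac12e^{(t^2-v^2)/2}\le\tfrac12.$$
Hence $\psi$ extends holomorphically to $\Omega_0$, with $|\psi|\le1$ there.

Every point $\zeta$ inside the ellipse of Fact B.3 satisfies
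$$\operatorname{Re}\zeta+|\operatorname{Im}\zeta|\le\rho\sqrt{\cosh2\sigma}\le\rho(1+2\sigma^2)\le y_0,\qquad y_0:=\rho+\sqrt\ell/4,$$
by (6). So for $y\in\Omega_{y_0}$, the function $\zeta\mapsto\psi(y-\zeta)$ is holomorphic and bounded by one inside the ellipse. By Fact B.3 and (5), it is within $2\tau/\sigma$ of a polynomial of degree at most $m_0$ on $[-\rho,\rho]$.

**Step 2 (Cancellation).** Let $\Psi(y)$ be the average of $\psi(y-\mu(\theta))$ over all $\theta\in\mathbb F_q^n$. Applying Lemma E.3 to the polynomial from Step 1 gives
$$\Big|H^\bullet(y)-\frac k{2D}\sum_j\Psi(y-\nu_j^\bullet)\Big|\le\frac{4k\tau}\sigma\qquad\text{for }y\in\Omega_{y_0+2}.\tag{8}$$

The closed unit disc around such a $y$ lies in $\Omega_{y_0}$, where $|\Psi|\le1$. The Taylor coefficients of $\Psi$ at $y$ are therefore at most one in absolute value. By (7), the terms of degree below $D$ cancel, so
$$\Big|\sum_j\Psi(y-\nu_j^\star)-\sum_j\Psi(y-\nu_j^0)\Big|\le4D\sum_{p\ge D}\epsilon^{p/2}\le8D\tau.$$
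Combining this with (8) gives
$$|H^\star-H^0|\le12k\tau/\sigma\qquad\text{on }\Omega_{y_0+2}.\tag{9}$$

**Step 3 (The range of the response).** Set $y_1=\rho+\sqrt\ell/2$ and $y_2=y_1+\sqrt{2N}$. All conditional means are at most $y_1$. Under either model, the response therefore exceeds $y_2$ with probability at most $ke^{-N}\le k\tau$.

For the lower tail, take $\theta$ uniform in $\mathbb F_q^n$. Consider the event that, for every $s$, the angle $2\pi\theta_s/q$ is within $\sigma$ of $\arg x_s$. Its probability is at least
$$(\sigma/\pi-1/q)^n\ge(\sigma/2\pi)^n\ge q^{-n/4}\ge k^{-1/2}.$$
On this event, (6) gives $\mu(\theta)\ge\rho(1-\sigma^2/2)\ge\rho-\sqrt\ell/16$. Since $\psi\ge1-\Phi\ge0$ on the real line,
$$\Psi(y_1-\nu_j^\bullet)\ge k^{-1/2}\Big(1-\Phi\big(\tfrac9{16}\sqrt\ell+1\big)\Big)\ge k^{-3/4}.$$
Now (8) gives $H^\bullet(y_1)\ge k^{1/4}-1\ge N$. Under either model, the response is thus below $y_1$ with probability at most $\tau$.

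**Step 4 (Total variation).** For real $y\ge y_1$, the closed unit disc around $y$ lies in $\Omega_{y_0+2}$. On that disc, $|H^\bullet|\le k$ and (9) holds. Cauchy's estimate gives
$$|(H^\bullet)'(y)|\le k,\qquad|(H^\star-H^0)'(y)|\le12k\tau/\sigma.$$
The conditional densities are $-(H^\bullet)'e^{-H^\bullet}$, and $H^\bullet\ge0$ on the real line. They therefore differ by at most $12k(k+1)\tau/\sigma$ on $[y_1,y_2]$.

Let $p^\bullet$ be the joint density of $\mathcal M(W^\bullet)$. Adding the tails from Step 3 and the atypical covariates, we obtain
$$\int|p^\star-p^0|\le\frac{12k(k+1)\sqrt{2N}}\sigma\,\tau+(2k+4)\tau\le k^3\tau.\tag{10}$$

**Step 5 (KL divergence).** The standard bound $\phi(t)/\Phi(t)\le1+|t|$ and the formula for $f_\mu$ imply $|\partial_{\mu_i}\log f_\mu(y)|\le1+|y-\mu_i|$. Integrating along the segment from $W^{\star\top}x$ to $W^{0\top}x$ gives, for all $(x,y)$,
$$|\log(p^\star/p^0)|\le\sqrt k\,\|x\|\,(1+|y|+\|x\|).$$
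Under either model, $|y|\le\|x\|+\|\xi\|_\infty$. Since $d\le\log k$, the second moment of this log-ratio is $O(k\log^2k)\le k^3/2$.

Cauchy–Schwarz, (10), and (1) now give
$$\mathcal E(W^0)\le\int(p^\star-p^0)\log\frac{p^\star}{p^0}\le\Big(\int|p^\star-p^0|\Big)^{1/2}\Big(\int(p^\star+p^0)\log^2\frac{p^\star}{p^0}\Big)^{1/2}\le k^3\sqrt\tau\le\epsilon^{D/4-6}=\beta^2.$$
This proves Property 3 and completes the proof of Theorem C.2. ∎

## F Proofs of the Main Theorems

### F.1 Spurious Minima (Theorem 1.1)

Take the instance from Theorem C.2, and let $\widetilde W$ minimize $\mathcal E$ on $\mathcal U$. Then $\mathcal E(\widetilde W)\le\beta^2<\beta$. So $\widetilde W$ is an interior point, and hence an unconstrained local minimum.

Property 1 gives the distance bounds. In particular, $\widetilde W$ is not a column permutation of $W^\star$. Theorem C.1 then gives $\mathcal E(\widetilde W)>0$, so $\widetilde W$ is spurious. ∎

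### F.2 Failure of Local Search (Theorem 1.2)

Decrease $a$ so that $1/a\ge2b$. Since $\mathcal U$ is convex, it suffices to show that the iterates stay in $\mathcal U$. By Fact B.1, all matrices $U,W$ satisfy
$$\mathcal E(U)\le\mathcal E(W)+\langle\nabla\mathcal L(W),U-W\rangle+\tfrac12\|U-W\|_F^2.\tag{11}$$

**Deterministic methods.** Gradient flow is continuous and does not increase $\mathcal E$, so it cannot reach $\partial\mathcal U$.

A projected gradient step from $W\in\mathcal K$ to $W^+$ satisfies $\langle\nabla\mathcal L(W),W^+-W\rangle\le-\|W^+-W\|_F^2/\gamma$. For $\gamma\le2$, (11) then shows that $\mathcal E\le\mathcal E(W)$ on the whole segment from $W$ to $W^+$. By induction, no such segment meets $\partial\mathcal U$.

The population EM update is $\mathbb E[xz^\top]=W-\nabla\mathcal L(W)$. This is the unconstrained case with $\gamma=1$.

**Stochastic gradient descent.** The iterates are $W_{t+1}=\Pi_{\mathcal K}(W_t-\gamma_tg_t)$, where $g_t=g(W_t)$ uses a fresh sample. The step sizes satisfy $\sum_t\gamma_t^2\le\beta^2$.

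For $W\in\mathcal U$, Fact B.1 and $d\le\log k$ give
$$\mathbb E\|g(W)\|_F^2=\mathbb E\big[\|x\|^2\|W^\top x-z\|^2\big]=O(k\log^2k)\le k^2.$$
Moreover, $\operatorname{Cov}(z\mid x,y)\preceq\mathbb E[\|W^\top x-z\|^2\mid x,y]\,I$. The Hessian formula therefore gives $\nabla^2\mathcal L\succeq-k^2I$ on $\mathcal U$.

Following [DD19], define
$$\varphi(W)=\min_{U\in\mathcal K\cap\mathcal U}\big\{\mathcal E(U)+k^2\|U-W\|_F^2\big\}.$$
Let $\widehat W_t$ attain this minimum at $W_t$, and let $T$ be the first time that $W_t\notin\mathcal U$.

For $t<T$, the choice $U=W_t$ shows that $\mathcal E(W_t)-\mathcal E(\widehat W_t)\ge k^2\|W_t-\widehat W_t\|_F^2$. Together with the Hessian lower bound, this implies
$$\langle\nabla\mathcal L(W_t),W_t-\widehat W_t\rangle\ge\mathcal E(W_t)-\mathcal E(\widehat W_t)-\tfrac{k^2}2\|W_t-\widehat W_t\|_F^2\ge0.$$
Projection onto $\mathcal K$ does not increase the distance to $\widehat W_t$. So, conditionally on the past,
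$$\mathbb E\,\varphi(W_{t+1})\le\mathcal E(\widehat W_t)+k^2\,\mathbb E\|W_t-\gamma_tg_t-\widehat W_t\|_F^2\le\varphi(W_t)+k^4\gamma_t^2.$$

Thus $\varphi(W_{t\wedge T})+k^4\sum_{s\ge t\wedge T}\gamma_s^2$ is a nonnegative supermartingale with initial value at most $2k^4\beta^2$. By the maximal inequality, it ever reaches $\beta/8$ with probability at most $16k^4\beta$. By Markov's inequality and a union bound, some $t<T$ has $\gamma_t^2\|g_t\|_F^2\ge\beta/8$ with probability at most $8k^2\beta$. These two probabilities sum to at most $1/k$.

Suppose that neither event occurs and that $T<\infty$. The segment from $W_{T-1}$ to $W_T$ contains a point $U\in\partial\mathcal U$. Since neither event occurs,
$$\mathcal E(\widehat W_{T-1})<\beta/8,\qquad\|U-\widehat W_{T-1}\|_F<2\sqrt{\beta/8}.$$
Applying (11) to the point $W-\nabla\mathcal L(W)$ and using $\mathcal E\ge0$ shows that $\|\nabla\mathcal L(W)\|_F^2\le2\mathcal E(W)$ for every $W$. Another application of (11) then gives
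$$\mathcal E(U)\le2\mathcal E(\widehat W_{T-1})+\|U-\widehat W_{T-1}\|_F^2<\beta.$$
This contradicts the barrier. Hence $T=\infty$ with probability at least $1-1/k$. ∎

### F.3 Local Convexity (Theorem 1.3)

Fix $V=[v_1,\dots,v_k]$ with $\|V\|_F=1$, and let $\lambda=\langle V,\nabla^2\mathcal L(W^\star)V\rangle\ge0$. Relabel so that $v_1$ is a longest column, and hence $\|v_1\|\ge1/\sqrt k$. Put $\kappa=C/\sqrt c$ and $\varrho=\|w_1^\star\|\in[\sqrt c,C]$.

**Step 1 (Isolating one regressor).** Define
$$s(w)=\frac{\langle w,w_1^\star\rangle}{\varrho^2-c/2},\qquad p=\Big\lceil\frac{30\varrho}{\sqrt c}\log_2(k\kappa)\Big\rceil.$$
Separation gives $|s(w_i^\star)|\le1$ for $i\ne1$. Also $s(w_1^\star)\ge1+c/(2\varrho^2)$ and $\|\nabla s\|\le2/\varrho$. The Chebyshev polynomial $T_p$ therefore satisfies
$$T_p(s(w_1^\star))\ge\tfrac12\big(1+\sqrt c/\varrho\big)^p\ge\tfrac12(k\kappa)^{30}.$$

Let
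$$P(w)=\Big\langle\frac{v_1}{\|v_1\|},\,w-w_1^\star\Big\rangle\,\frac{T_p(s(w))}{T_p(s(w_1^\star))}.$$
Then $\nabla P(w_1^\star)=v_1/\|v_1\|$. On $[-1,1]$, we have $|T_p|\le1$ and $|T_p'|\le p^2$. Using $p\le60(k\kappa)^2$ and $k\kappa\ge2$, we get, for $i\ne1$,
$$\|\nabla P(w_i^\star)\|\le2(k\kappa)^{-30}(1+4\kappa p^2)\le\frac1{2k}.$$
Consequently,
$$\sum_i\langle v_i,\nabla P(w_i^\star)\rangle\ge\frac{\|v_1\|}2\ge\frac1{2\sqrt k}.\tag{12}$$

**Step 2 (Curvature at $W^\star$).** The absolute values of the coefficients of $T_p$ sum to at most $3^p$. Hence $\|P\|\le2C\cdot3^p(1+2/\varrho)^p$, and
$$\log\|P\|\le\log(2C)+p\,(2+2/\varrho)=O(\kappa\log(k\kappa)).$$
Choose $m=O(\kappa\log(k\kappa))$ with $m\ge p+1$ and $e^m\ge4k\max\{1,\|P\|\}$.

Apply Theorem C.1 to $W^\star+\zeta V$, with norm bound $2C$. Divide by $\zeta$ and let $\zeta\downarrow0$. Since $\mathcal E(W^\star+\zeta V)=\lambda\zeta^2/2+o(\zeta^2)$, (12) gives
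$$\frac1{2\sqrt k}\le\|P\|\,e^{8BC^3m}\sqrt\lambda+\frac1{4k}.$$
Therefore $\sqrt\lambda\ge e^{-(8B+1)C^3m}$. As $V$ was arbitrary,
$$\nabla^2\mathcal L(W^\star)\succeq\lambda_0I,\qquad\lambda_0=(c/Ck)^{O(C^4/\sqrt c)}.$$

**Step 3 (Extending to a ball).** Set $r=\lambda_0/(2K_{\rm LC}C^3k^{9/2})$, which has the required form. If $\|W-W^\star\|_F\le r$, then Fact B.1 gives
$$\nabla^2\mathcal L(W)\succeq\frac{\lambda_0}2I\succeq rI.\qquad∎$$
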